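# What a Chart Buys: Sharp Axial Ranks for PDE Solution Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Axial attention replaces all-to-all interaction by interaction along the rows and columns of an array. The CATO architecture rests on the hypothesis that a suitable coordinate chart makes a PDE solution operator nearly axial, but its analysis assumes such a chart. We prove that one exists for every local linear discretization on a planar mesh of bounded degree, provided the chart determines the rows and columns. With $N$ nodes, a row pass followed by a column pass attains relative operator-norm error $\varepsilon$ using $O(\varepsilon^{-2}\log^5N)$ channels. No assumption on smoothness, ellipticity, contrast or frequency is needed. On a square grid, two shears of small Lipschitz constant already give a polylogarithmic bound. In contrast, the mesh coordinates can require $\sqrt N/2$ channels, and every chart fixed in advance requires order $N^{1/4}$ for some operator. We also determine the limits of chart selection in every dimension $d\ge2$. If the array has shorter side $h$, the worst-case number of channels in the best chart is
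$$\min\Big\{h^{1-1/d},\ \frac{N^{1-1/d}}{h\,\varepsilon^2}\Big\}$$
up to logarithmic factors. The two-pass chart hypothesis is therefore true in two dimensions and false in three.

## 1 Introduction

A discretized PDE couples only neighboring nodes, yet its solution operator couples all of them. A neural operator must reproduce this global dependence at an acceptable cost. Axial attention [1] arranges the nodes in an array and mixes along one direction at a time.

Cheng, Wang, Schönlieb and Aviles-Rivero [2] argue that the choice of coordinates limits such models, and propose to learn a chart. They prove that their architecture, CATO, approximates any operator that is axial and of low rank in a given chart. This leaves three questions open. Do PDE solution operators admit such a chart? Can it be much better than the mesh coordinates? Does the idea extend to three dimensions?

*We answer these questions for one row pass followed by one column pass.* Our contributions are as follows.

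- **Existence.** Every local operator on a planar mesh has a chart in which its inverse needs only polylogarithmically many channels at fixed accuracy (Theorem 3.6).
- **Necessity.** The mesh coordinates can need polynomially many channels, even with nonlinear layers or with both orders of passes (Theorem 3.7).
- **A sharp law.** We determine the worst-case channel count for every dimension, array shape and small tolerance, up to logarithms (Theorem 3.8). In three dimensions, no chart gives a polylogarithmic count for a square or cubic array.

## 2 Related Work

**Coordinates and rank.** Coordinate flows [3] and charts adapted to level sets [4] reduce the tensor rank of an individual field. Our charts must serve an entire operator, and hence all right-hand sides at once.

**Structured solution operators.** Nested dissection [5] exploits the small separators of a mesh [6, 7]. The resulting rank bounds are our only input from the PDE. Elliptic problems admit much stronger compression between well-separated regions [8, 9], but this fails for high-frequency waves [10]. Products of a row operator and a column operator are Monarch matrices [11], whose best Frobenius-norm fit comes from truncating each block. Zheng et al. [12] give a heuristic for finding permutations that reveal such structure.

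**Randomized constructions.** Our sampling step is a blockwise relative of entrywise sparsification [13, 14]. The random charts borrow from Owen's scrambling [15] and from random Lipschitz graphs [16], and their analysis follows the idea of spatially independent martingales [17]. The lower bound uses the iterated Hadamard construction of Ailon and Liberty [18].

**Comparison with Existing Methods.** The guarantee in [2] is conditional on a favorable chart. Separator bounds alone give $O(N^{1/4})$ channels in the plane, which we show is optimal for a chart fixed in advance. To go below it, we give up approximating the blocks individually. Each block is replaced by an unbiased estimate of low rank, and the chart ensures that the errors cancel in operator norm. We know of no earlier polylogarithmic bound that is uniform over local operators, or of a matching lower bound over all charts.

## 3 Methodology

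**Problem statement.** A *mesh* is a set of $N$ nodes of one of two kinds:

- the grid $[n]^d$, where $d\ge2$ and $n\ge2$ is a power of two, with the $\ell^\infty$ distance;
- a planar graph of bounded degree, with the graph distance. Here we set $d=2$ and add isolated nodes until $N$ is a power of four.

Fix a stencil radius $\kappa\ge1$. A *local operator* is an invertible real matrix $A$ with $A_{pq}=0$ whenever $p$ and $q$ are more than $\kappa$ apart. Let $\mathcal G$ be the set of inverses of local operators. It contains the solution operators of finite difference and fixed-order finite element schemes for scalar Darcy, convection–diffusion and real Helmholtz problems on these meshes.

We write $\gamma=1-1/d$. The spectral norm is $\|\cdot\|$, and $G[T,S]$ is the block with inputs in $S$ and outputs in $T$. Positive constants $c,C,\varepsilon_0$ depend only on $d$, $\kappa$ and the degree bound.

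### 3.1 Charted Axial Sweep

In [2, Definition 3.1], the chart enters only through arbitrary continuous coefficient functions. On a finite mesh, the same values can be interpolated as functions of the raw coordinates, so the chart cannot lower the rank. We therefore let the chart also decide which nodes share a line.

**Definition 3.1 (Chart and axial rank).** A *chart* is a bijection $\zeta$ from the nodes to $[H]\times[W]$. Its rows are $S_1,\dots,S_H$, its columns are $T_1,\dots,T_W$, and $h=\min(H,W)$. A *row operator* is a matrix that couples only nodes in a common row, and likewise for a *column operator*. A matrix $M$ has *axial rank* at most $R$ if
$$M=\sum_{r=1}^R B_r^{\rm col}B_r^{\rm row}.$$
We write $R_\varepsilon(G,\zeta)$ for the least axial rank of a matrix $M$ with $\|G-M\|\le\varepsilon\|G\|$.

If $p$ is the node where $S_i$ meets $T_j$, then $(B^{\rm col}B^{\rm row})[T_j,S_i]=B^{\rm col}[T_j,p]\,B^{\rm row}[p,S_i]$. These two vectors can be chosen freely for each $p$. So, as in [11],
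$$M\text{ has axial rank}\le R\iff \operatorname{rank}M[T_j,S_i]\le R\quad\text{for all }i,j.\tag{1}$$
The number $R$ counts the input-dependent scalars that each node carries between the passes. It never needs to exceed $h$.

As in [2], a *core* CATO block has no normalization, dropout or local branch.

**Lemma 3.2 (Neural realization).** Suppose $M$ has axial rank $R$, and arrange the tokens by $\zeta$. Then $f\mapsto Mf$ is approximated arbitrarily well on bounded sets by two core CATO blocks of sufficient hidden width. The first has $R+1$ scalar-valued row heads and the second has $R+1$ scalar-valued column heads.

### 3.2 Chart Construction

A *hierarchy* is obtained by repeatedly splitting the nodes into equal halves, down to single nodes. The sets that arise are its *clusters*.

**Lemma 3.3 (Locality).** Every mesh has a hierarchy such that, for all $G\in\mathcal G$ and all clusters $Q$,
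$$\operatorname{rank}G[Q^c,Q],\ \operatorname{rank}G[Q,Q^c]\le C_0|Q|^\gamma.\tag{2}$$
On a grid, the clusters are dyadic boxes of aspect ratio at most two.

**Scrambled chart.** Assign the whole array to the root cluster. Once a cluster has a rectangle, halve the longer side and toss an independent fair coin to decide which child gets which half.

**Sheared chart.** Identify the square grid with $\mathbb Z_n^2$ and fix $0<\delta\le1$. Put $\alpha=\delta/\log_2n$ and
$$g(x)=\sum_I\theta_I\,\operatorname{dist}(x,\mathbb R\setminus I).$$
The sum runs over dyadic intervals $I\subset[0,n)$ of length at least two, and the $\theta_I$ are independent and uniform in $[-\alpha,\alpha]$. Then $g$ extends to a periodic $\delta$-Lipschitz function. With an independent copy $\tilde g$, send $(x,y)$ to row $i$ and column $j$, where
$$i=y+\lfloor g(x)\rfloor,\qquad j=x+\lfloor\tilde g(i)\rfloor\pmod n.$$
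This discretizes an area-preserving, $(1+O(\delta))$-bi-Lipschitz map of the torus.

### 3.3 Theoretical underpinning

Why can such a small change matter? By (2), a planar region of side $s$ exchanges only $O(s)$ numbers with its exterior. It meets about $s$ rows, so the average load per row is constant. A sweep can fail when this load concentrates on a few lines. The role of the chart is to prevent that at all scales.

Call a nonnegative weight $w$ on the nodes *thin* if $w(Q)\le C_0|Q|^\gamma$ for every cluster. A chart has *load* $\mu\ge1$ for a family of weights if each weight gives mass at most $\mu$ to every row and column. It has *overlap* $\omega$ if, for every $i,j$, at most $\omega$ clusters of each size meet both $S_i$ and $T_j$.

**Lemma 3.4 (Small load gives small axial rank).** For every $G$ satisfying (2), there is a family of at most $4N$ thin weights with the following property. Every chart with overlap $\omega$ and load $\mu$ for this family satisfies
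$$R_\varepsilon(G,\zeta)\le C\omega\mu\,\varepsilon^{-2}\log^3N\qquad(0<\varepsilon<1).$$

**Lemma 3.5 (Random charts have small load).** Fix at most $4N$ thin weights. Each of the following holds with probability at least $1-1/N$.

(a) The scrambled chart has overlap $1$ and load $C(N^\gamma/h)\log^2N$.

(b) The sheared chart has overlap $C$ and load $C\delta^{-1}\log^4N$.

**Theorem 3.6 (Every planar problem has an axial chart).** Let $d=2$, $H=W$ and $G\in\mathcal G$. With probability at least $1-1/N$, the scrambled chart satisfies
$$R_\varepsilon(G,\zeta)\le C\varepsilon^{-2}\log^5N\qquad\text{for all }0<\varepsilon<1.$$
On the square grid, the same holds for the sheared chart with the bound $C\delta^{-1}\varepsilon^{-2}\log^7N$.

The change of chart cannot be omitted.

**Theorem 3.7 (The mesh coordinates fail).** Consider the identity chart of $[n]^2$.

(a) For every $0<\varepsilon<1/2$, there is a positive definite five-point Schrödinger operator $A=-\Delta+v$ with $R_\varepsilon(A^{-1},\mathrm{id})\ge n/2$. The bound persists if the row and column passes are arbitrary continuous nonlinear maps with $R$ channels between them, and the error is measured uniformly on the unit ball.

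(b) There is $G\in\mathcal G$ with the following property. Suppose $M$ is a sum of $R$ products of two factors, each factor a row or a column operator. If $\|G-M\|\le\varepsilon_0\|G\|$, then $R\ge c\sqrt n$.

The next result compares choosing the chart before and after the operator.

**Theorem 3.8 (Sharp law).** Consider $[n]^d$, any shape with $HW=N$, and $0<\varepsilon\le\varepsilon_0$. Then
$$c\,h^\gamma\le\min_\zeta\max_{G\in\mathcal G}R_\varepsilon(G,\zeta)\le C\,h^\gamma.\tag{3}$$
With $R_*=\min\{h^\gamma,\ N^\gamma/(h\varepsilon^2)\}$,
$$\frac{c\,R_*}{\log^{d+3}N}\le\max_{G\in\mathcal G}\min_\zeta R_\varepsilon(G,\zeta)\le C\,R_*\log^5N.\tag{4}$$

An elementary comparison explains why we study exactly two passes.

**Proposition 3.9 (One pass and three passes).** Let $d=2$ and $H=W$.

(a) If $G$ is the inverse of the five-point Dirichlet Laplacian, then in every chart $\|G-B^{\rm row}-B^{\rm col}\|\ge(1/4-o(1))\|G\|$.

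(b) In every scrambled chart, and in the identity chart of $[n]^2$, each $G\in\mathcal G$ is exactly a sum of $O(\log N)$ row–column–row products.

All proofs are in Appendix B.

## 4 Results

**Main results.** Table 1 lists the worst-case channel counts.

| Setting | Best chart fixed in advance | Best chart for the operator |
|---|---|---|
| 2D, square array | $\Theta(N^{1/4})$ | $\widetilde\Theta(\min\{N^{1/4},\varepsilon^{-2}\})$ |
| 3D, nearly square array | $\Theta(N^{1/3})$ | $\widetilde\Theta(\min\{N^{1/3},N^{1/6}\varepsilon^{-2}\})$ |
| 3D, $n^2\times n$ array | $\Theta(N^{2/9})$ | $\widetilde\Theta(N^{2/9})$ |

*Table 1. The tilde hides powers of $\log N$. In 2D, the mesh coordinates give $\Theta(N^{1/2})$.*

**Three dimensions.** The last line also bounds three-axis models. Arrange the nodes arbitrarily in an $n\times n\times n$ array and make one linear pass along each axis. The first pass acts within lines, and the other two act within the transverse planes. This is a sweep with $h=n$, so some operator needs $\widetilde\Omega(N^{2/9})$ channels in every arrangement.

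**Model analysis.** The law of the random chart depends only on the mesh. By Fubini's theorem, for any distribution of operators on a planar mesh, one chart satisfies Theorem 3.6 for all but a $1/N$ fraction of them. A chart can thus be shared across a dataset, although by (3) it cannot serve all operators. The useful chart here spreads the operator's active directions over many lines, which is a different mechanism from aligning the lines with the solution.

## 5 Conclusion

In two dimensions, choosing the chart reduces the worst-case cost of an axial sweep from polynomially to polylogarithmically many channels. In higher dimensions, a polynomial cost remains for square and cubic arrays. The law (4) quantifies both statements and shows that the dependence on $\varepsilon^{-2}$ is necessary.

**Limitations.** As in the theory of [2], we approximate a linear operator, the weights depend on that operator, and the hidden width used for positional features is unrestricted. We do not address training. Our charts rearrange tokens, whereas the axial block implemented in [2] uses its chart for positional encoding. The lower bounds are worst-case over stencils and are not claimed for uniformly elliptic equations or for deeper networks. In the plane, a third pass removes the gap, by Proposition 3.9. We have not optimized the logarithms.

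# Appendix

## A Table of Notation

| Symbol | Description |
|---|---|
| $S_i,\ T_j$ | Rows and columns of a chart |
| $h,\ \gamma$ | $\min(H,W)$ and $1-1/d$ |
| $Q,\ Q^*$ | A cluster and its sibling |
| $P_S$ | Coordinate projection onto the nodes in $S$ |
| $\mu,\ \omega$ | Load and overlap |
| $\lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*$ | Frobenius and nuclear norms |
| $\langle Z,M\rangle$ | $\operatorname{tr}(Z^\top M)$ |

The class $\mathcal G$ is closed under transposition and under multiplication by nonzero scalars.

## B Further Theoretical Results

### B.1 Proof of Lemma 3.2

Choose $b$ larger than the absolute values of all entries of the factors of $M$. Adding $b$ to each entry of $B_r^{\rm row}$ within a chart row and normalizing gives
$$B_r^{\rm row}=\operatorname{diag}(a_r)\Pi_r-bW E.$$
Here $E$ averages over each chart row, and $\Pi_r$ is stochastic and strictly positive within each chart row.

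A softmax head realizes $\Pi_r$. Its key is the one-hot position within the row, and its query at $p$ is the suitably scaled vector $(\log(\Pi_r)_{pq})_q$. Multiply both beforehand by the inverse rotary matrix at the node. These features depend only on position, so the lifting map can supply them. A head with zero queries realizes $E$.

Set the column output projection of the first block to zero. Its $R+1$ row heads and its pointwise map then compute all the $B_r^{\rm row}f$. The second block does the same along columns, with its averaging head applied to $\sum_rB_r^{\rm row}f$. All maps involved are continuous, so universal approximation on compact sets lets us replace the three pointwise maps by MLPs. ∎

### B.2 Proof of Lemma 3.3

We have $P_QG-GP_Q=G(AP_Q-P_QA)G$. Both ranks in (2) are therefore at most the number of nonzero entries of $A$ between $Q$ and $Q^c$. On a grid, halve the axes in cyclic order. This number is then $O(|Q|^\gamma)$.

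On a planar graph, it suffices to arrange that the number $e(Q)$ of edges leaving $Q$ is $O(\sqrt{|Q|})$. We use balanced decomposition as in [7]. By [6], a planar graph with $m$ vertices splits into two nonadjacent parts of size at most $2m/3$ and a separator of size at most $\sqrt{8m}$. Apply this recursively inside $Q$, listing the first part, the separator and the second part in that order. Every initial segment of the resulting order has $O(\sqrt{|Q|})$ edges to the rest of $Q$.

Slide a window of $|Q|/2$ vertices along this order. Its first and last positions are complementary, and each move changes its share of the external edges by $O(1)$. Some window thus has share $e(Q)/2+O(1)$. Take that window and its complement as the children. Each child $Q'$ satisfies
$$e(Q')\le e(Q)/2+C\sqrt{|Q|}.$$
Since $1/2<1/\sqrt2$, induction from the root gives the claim. ∎

### B.3 Proof of Lemma 3.4

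**The weights.** Normalize $\|G\|=1$. Summing over clusters other than the root,
$$G=\operatorname{diag}(G)+\sum_QF_Q,\qquad F_Q=P_{Q^*}GP_Q.$$
Take a reduced singular value decomposition $F_Q=U_0\Sigma V^\top$ and put $U=U_0\Sigma$. Then $F_Q=UV^\top$ with $\|U\|,\|V\|\le1$. Associate with $Q$ the two weights
$$S\mapsto\|P_SU\|_F^2,\qquad S\mapsto\|P_SV\|_F^2.$$

These are thin. For a cluster $Q'\subseteq Q$, the matrix $P_{Q'}V=P_{Q'}F_Q^\top U_0\Sigma^{-1}$ has norm at most one and, by (2), rank at most $C_0|Q'|^\gamma$. Every other cluster contains $Q$ or is disjoint from it. The same argument applies to $U=F_QV$ and $Q^*$.

**Sampling one term.** Fix $Q$ and a chart with load $\mu$. Take reduced singular value decompositions
$$U_j:=P_{T_j}U=\sum_{a\in\mathcal A_j}\sigma_ax_ae_a^\top,\qquad P_{S_i}V=\sum_{b\in\mathcal B_i}\tau_by_bf_b^\top,$$
with disjoint index sets. The $x_a$ are orthonormal and supported in $Q^*$. The $y_b$ are orthonormal and supported in $Q$. Also,
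$$\sum_{b\in\mathcal B_i}\tau_b^2\le\mu,\qquad\sum_b\tau_b^2f_bf_b^\top=V^\top V\preceq I,\tag{5}$$
and likewise for $U$.

Let $k_a=\lceil\log_2\sigma_a^2\rceil$ and $k_b=\lceil\log_2\tau_b^2\rceil$. Split
$$F_Q=\sum_{a,b}\sigma_a\tau_b\langle e_a,f_b\rangle x_ay_b^\top=F'+F'',$$
where $F'$ contains the terms with $k_a\le k_b$. Let $U_j^{(k)}$ retain the terms of $U_j$ with $k_a\le k$, and put $z_{jb}=U_j^{(k_b)}f_b$. Then
$$P_{T_j}F'P_{S_i}=\sum_{b\in\mathcal B_i}\tau_bz_{jb}y_b^\top.$$

Let $X_{ji}$ equal $(\mu/\tau_b)z_{jb}y_b^\top$ with probability $\tau_b^2/\mu$ for each $b\in\mathcal B_i$, and zero otherwise. This is an unbiased estimate of the block, of rank at most one. Since $\|z_{jb}\|^2\le2^{k_b}\le2\tau_b^2$, we have $\|X_{ji}\|\le\sqrt2\mu$.

From $\sum_j\|z_{jb}\|^2\le\|Uf_b\|^2\le1$ we get
$$\sum_{i,j}\mathbb E\,X_{ji}^\top X_{ji}=\mu\sum_b\Big(\sum_j\|z_{jb}\|^2\Big)y_by_b^\top\preceq\mu P_Q.$$
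By (5), $\sum_{b:k_b=k}f_bf_b^\top\preceq2^{1-k}I$. Hence
$$\begin{aligned}\sum_{i,j}\mathbb E\,X_{ji}X_{ji}^\top&\preceq\mu\sum_{j,k}2^{1-k}U_j^{(k)}U_j^{(k)\top}\\&=\mu\sum_a\sigma_a^2\Big(\sum_{k\ge k_a}2^{1-k}\Big)x_ax_a^\top\preceq4\mu P_{Q^*}.\end{aligned}$$
Treat $F''$ in the same way after transposing, using strict truncation. The same bounds hold with the factors $1$ and $4$ exchanged.

**Summing.** For every $Q$, both parts and all $i,j$, average $r$ independent samples. Add these averages to $\operatorname{diag}(G)$ to obtain $M$, so that $\mathbb EM=G$.

The matrix Bernstein inequality [19, Theorem 1.6] concerns independent centered $N\times N$ matrices $Z_k$ with $\|Z_k\|\le L$. If $\sum\mathbb EZ_kZ_k^\top$ and $\sum\mathbb EZ_k^\top Z_k$ have norm at most $\sigma^2$, it gives
$$\Pr\Big(\Big\|\sum Z_k\Big\|\ge\varepsilon\Big)\le2N\exp\Big(-\frac{\varepsilon^2/2}{\sigma^2+L\varepsilon/3}\Big).$$
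Here $\sum_QP_Q=(\log_2N)I$, so we may take $L=3\mu/r$ and $\sigma^2=5\mu\log_2N/r$. With $r=\lceil C\mu\varepsilon^{-2}\log^2N\rceil$, some outcome has $\|G-M\|\le\varepsilon$.

A cluster contributes to $M[T_j,S_i]$ only if its parent meets both $S_i$ and $T_j$. Each parent contributes at most $4r$ rank-one terms, and the diagonal contributes at most one. By (1), the axial rank is at most $1+4r\omega\log_2N$. ∎

### B.4 Proof of Lemma 3.5 and the upper bounds

**Lemma B.1.** Let $Z_0,\dots,Z_m$ be a nonnegative martingale with $Z_0\le b$. Suppose that, conditionally on the past, each $Z_{k+1}$ is a sum of independent variables in $[0,b]$. Then
$$\Pr\big(Z_m\ge(m+1)bt\big)\le e^{1-t}.$$

*Proof.* For $0\le y\le1$, convexity gives $e^{uy}\le1+(e^u-1)y$. Hence
$$\mathbb E\big[e^{uZ_{k+1}/b}\mid\text{past}\big]\le e^{(e^u-1)Z_k/b}.$$
Since $e^{1/(k+2)}-1\le1/(k+1)$, the process $\exp(Z_k/((k+1)b))$ is a supermartingale. Apply Markov's inequality. ∎

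*Proof of Lemma 3.5(a).* Clusters of equal size occupy disjoint rectangles, so the overlap is one.

Fix a thin weight $w$ and a row or column $S$, and reveal the coins level by level. Given the rectangle of $Q$, each node of $Q$ is uniform in it. Its shorter side is at least $\min(h,\sqrt{|Q|/2})$. Since $\gamma\ge1/2$ and $h\le\sqrt N$, the conditional expectation of $w(Q\cap S)$ is at most
$$\frac{C_0|Q|^\gamma}{\min(h,\sqrt{|Q|/2})}\le\frac{CN^\gamma}h.$$
At the next level, the combined contribution of the two children depends only on the coin of $Q$. Lemma B.1 therefore applies to the conditional expectations of $w(S)$, with $b=CN^\gamma/h$ and $m=\log_2N$. Take $t=C\log N$ and a union bound over weights and lines. ∎

*Proof of Lemma 3.5(b).* Each rounded shear and its inverse at most double distances on $\mathbb Z_n^2$. If $Q$ meets row $i$ and column $j$, its image thus lies within distance $C\sqrt{|Q|}$ of $(i,j)$. Counting nodes bounds the overlap.

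A thin weight gives mass at most $Cs$ to every square of side $s\ge1$. Fix a row $i$, and for a dyadic interval $I$ put
$$Y_I=\sum_{x\in I\cap\mathbb Z}w\big(x,\,i-\lfloor g(x)\rfloor\big).$$
Condition on the coefficients of all intervals longer than $I$. This determines $g$ at both endpoints of $I$.

For $s=1,2,4,\dots$, consider the integers $x\in I$ whose distance from the nearer endpoint lies in $[s,2s)$. The nodes $(x,i-\lfloor g(x)\rfloor)$ lie in two already determined squares of side $Cs$. Using only the randomness of $\theta_I$, each residue of $\lfloor g(x)\rfloor$ has probability at most $1/(2\alpha s)$. These $x$ therefore contribute at most $C/\alpha$ in expectation. The left endpoint contributes at most $C$.

Summing over $s$, the conditional expectation of $Y_I$ is at most $C\delta^{-1}\log^2N$. When the next level is revealed, the contribution of $I$ depends only on $\theta_I$. Lemma B.1 and a union bound give row loads $C\delta^{-1}\log^4N$.

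Now condition on $g$. The sheared weights still give mass $O(s)$ to squares of side $s$. The same argument with $\tilde g$ bounds the column loads, and this second shear preserves the rows. ∎

Lemmas 3.3–3.5 prove Theorem 3.6. For general $d$ and $h$, they give a chart with
$$R_\varepsilon(G,\zeta)\le C\frac{N^\gamma}{h\varepsilon^2}\log^5N.$$

For the other upper bound, use the clusters of size $h$ as rows if $W=h$, and as columns otherwise. A row and a column share one node, so (2) gives $\operatorname{rank}G[T_j,S_i]\le C_0h^\gamma+1$ for every $G\in\mathcal G$. This proves the upper bounds in (3) and (4).

### B.5 Lower bounds for a fixed chart

Suppose a row $S$ and a column $T$ are joined by $k$ vertex-disjoint nearest-neighbor paths. We may assume that each meets $S$ only at its start and $T$ only at its end.

On each path, let $\psi$ equal $1$ at the endpoints and $t>0$ in the interior. Define a symmetric tridiagonal matrix $J$ by
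$$f^\top Jf=\sum_{\text{edges }pq}\psi_p\psi_q\Big(\frac{f_p}{\psi_p}-\frac{f_q}{\psi_q}\Big)^2.$$
It has entries $-1$ on the edges, is positive semidefinite, and has kernel spanned by $\psi$.

Let $A$ equal $J+\eta I$ on each path and the identity elsewhere. As $\eta\to0$ and then $t\to0$, the matrix $\eta A^{-1}$ tends to an orthogonal projection $\Pi$. Its range is spanned by the indicators of the endpoint sets of the paths. The block $\Pi[T,S]$ has $k$ singular values of at least $1/2$. By (1), for each $\varepsilon<1/2$ suitable parameters give $R_\varepsilon(A^{-1},\zeta)\ge k$.

*Lower bound in (3).* Take any row and column. Both have at least $h$ nodes. Suppose a vertex set $Z$ with $|Z|\le h/2$ separates them. The sets reachable from $S\setminus Z$ and $T\setminus Z$ while avoiding $Z$ are disjoint, and each has at least $h/2$ nodes.

A subset $X$ of the grid with $|X|\le N/2$ has at least $c|X|^\gamma$ boundary edges [20]. Apply this to the smaller reachable set. All its boundary edges end in $Z$, so $|Z|\ge ch^\gamma$. Menger's theorem gives $k\ge ch^\gamma$. ∎

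*Proof of Theorem 3.7(a).* Use the paths $\{(x,y):\max(x,y)=m\}$ for $m=2,4,\dots,n$. They join the first row to the first column, and they are induced and mutually nonadjacent.

Choose $v$ on the paths so that $-\Delta+v$ restricts to the matrices $J+\eta I$. Let $v\to+\infty$ elsewhere. By the Schur complement formula, the operator becomes positive definite, and its inverse tends to the direct sum of the $(J+\eta I)^{-1}$, extended by zero. The argument above applies with $k=n/2$.

For nonlinear passes we argue as in [21]. There is a $k$-dimensional space of inputs supported on $S$ whose unit vectors satisfy $\|P_TGf\|>\varepsilon\|G\|$. For these inputs, the output on $T$ depends only on the $R$ channels at $S\cap T$. If $R<k$, the Borsuk–Ulam theorem gives a unit vector $f$ in this space such that $f$ and $-f$ produce the same channels. One of them has error greater than $\varepsilon\|G\|$. ∎

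### B.6 Local operators that carry out linear computations

Place $q$ real registers, initially zero, at each site of $\mathbb Z_\nu^{d-1}$. A *step* replaces each register by a linear combination of registers at sites within distance $q$. The coefficients may depend on the site and the step. Between steps, inputs may be added to the first register of any site, and outputs may be read from the second.

**Lemma B.2.** Suppose $L$ steps compute a matrix $G_0$, and $\max(\nu,L)\le c(d,q)n$. Then $G_0$, placed on nodes of $[n]^d$ and extended by zero, is a limit of elements of $\mathcal G$. The first coordinate of an input or output node encodes its step. The other coordinates encode its site and register.

*Proof.* Fold each cycle into a path in the order $0,-1,1,-2,2,\dots$, which at most doubles distances. Expand each site into $2q$ nodes of $[n]^{d-1}$, holding its registers and an adjacent spare for each.

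A *round* replaces each value by a linear combination of values within distance one. A step consists of updates that add a multiple of a register to a nearby spare, followed by moving the spares into the registers and clearing them. Each update takes $O(1)$ rounds: swap the source along a short path, add, and swap back. The updates split into $O(1)$ classes with disjoint paths. Thus a step takes $O(1)$ rounds.

Use the first grid coordinate to count rounds. The history of the computation satisfies $u=Bu+f$, where $B$ has stencil radius one and is nilpotent. Hence $G_0=P_{\rm out}(I-B)^{-1}P_{\rm in}$.

Let $D_{\rm in}$ be diagonal, with entry $1$ on the inputs and $\eta$ elsewhere, and define $D_{\rm out}$ similarly. The matrix $D_{\rm in}^{-1}(I-B)D_{\rm out}^{-1}$ is local, and its inverse tends to $G_0$ as $\eta\to0$. ∎

Any $\nu\times\nu$ matrix can be applied along one axis in $O(\nu)$ steps. Shift the data once around the cycle while each site accumulates the required multiples.

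*Proof of Theorem 3.7(b).* We may assume that $n$ is large. Let $k=\lfloor c\sqrt n\rfloor$ and $\nu=k^2$. During $k$ consecutive steps, insert inputs at the sites $k\mathbb Z_\nu$ while shifting the data by one site per step. This loads one input at each site. Apply an arbitrary matrix $\Sigma\in\mathbb R^{k^2\times k^2}$, and unload in the same way.

By Lemma B.2, the zero extension of $\Sigma$ is a limit of elements of $\mathcal G$. Its input set $S$ and output set $T$ are fixed $k\times k$ product sets with no common row or column.

Products of two row operators, or of two column operators, vanish on $T\times S$. The restriction of a mixed product involves $2k^3$ parameters. So the $m=k^4$ entries of $M[T,S]$ are fixed quadratic polynomials in $p=4Rk^3$ variables. If $p\ge m$, we are done. Otherwise Warren's theorem [22] bounds the number of their positive/nonpositive patterns by $(Cm/p)^p$.

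At least half of all sign matrices $\Sigma$ have norm at most $Ck$. Suppose the assertion fails for a given $R$. If $\varepsilon_0$ is small, each such $\Sigma$ then has an approximant with $\|\Sigma-M[T,S]\|\le k/10$. The squared Frobenius error is at most $m/100$, so the signs agree in at least 99% of the entries.

A Hamming ball of radius $m/100$ has at most $2^{m/10}$ elements. Hence $(Cm/p)^p\ge2^{9m/10-1}$. This forces $p\ge cm$, and so $R\ge ck$. ∎

### B.7 The lower bound for all charts

The hard operator sums its input along lines in many directions, mixes the sums, and spreads them back along lines. Lemma B.3 supplies the mixing. Lemma B.4 shows that no partition can follow most of the directions at once.

**Lemma B.3 (After [18]).** Let $\rho$ be a power of two and $1\le s\le c\sqrt\rho/\log\rho$. There is a product $O$ of $O(\log\rho)$ normalized Walsh–Hadamard and diagonal sign matrices of order $\rho$ such that
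$$|y^\top Ox|\le C\sqrt{s\log\rho/\rho}$$
for all unit vectors $x,y$ with at most $s$ nonzero entries.

*Proof.* Let $\Phi$ be the normalized Walsh–Hadamard matrix. Interpolating between its $\ell^1\to\ell^\infty$ and $\ell^2\to\ell^2$ norms gives $\|\Phi\|_{4/3\to4}\le\rho^{-1/4}$.

For a unit vector $z$, the function $\xi\mapsto\|\Phi\operatorname{diag}(\xi)z\|_4$ is convex. By Hölder's inequality, it has Lipschitz constant $L\le\rho^{-1/4}\|z\|_4$. For independent random signs, a fourth-moment calculation bounds its mean by $(3/\rho)^{1/4}$. By Talagrand's inequality [23], a convex $L$-Lipschitz function of independent signs exceeds its mean by $tL$ with probability at most $Ce^{-ct^2}$.

For an orthogonal matrix $B$, let $\beta(B)$ be the maximum of $\|Bx\|_4$ over $s$-sparse unit vectors. Choose a $1/4$-net on each coordinate sphere, with at most $(9\rho)^s$ points in total. A union bound gives signs for which
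$$\beta(\Phi\operatorname{diag}(\xi)B)\le C\rho^{-1/4}\big(1+\sqrt{s\log\rho}\,\beta(B)\big)\le C\rho^{-1/4}+\tfrac12\beta(B).$$
Starting from $I$ and iterating $\log_2\rho$ times yields $\beta(B)\le C\rho^{-1/4}$.

Put $O=B^\top\operatorname{diag}(\xi)B$ with fresh signs. Then $y^\top Ox$ is a Rademacher sum whose squared coefficients total at most $\beta(B)^4\le C/\rho$. Hoeffding's inequality and the same nets finish the proof. ∎

Fix a power of two $D\ge200d$, and let $\nu$ be a large power of two. A *line* in $\mathbb Z_\nu^d$ is a coset of the subgroup generated by $(1,a,\dots,a^{d-1})$, where $0\le a<D$. There are $\rho=D\nu^{d-1}$ lines, each with $\nu$ points. Every point lies on $D$ lines. Comparing second coordinates shows that two distinct lines share at most $D$ points.

**Lemma B.4.** Let $C_1\log\nu\le\phi\le\nu$, with $C_1$ sufficiently large. There is a set $X\subseteq\mathbb Z_\nu^d$ with between $0.99\phi$ and $1.01\phi$ points on each line and the following property.

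Let $U_{p\ell}=\phi^{-1/2}\mathbf 1[p\in\ell]$ for $p\in X$. For every partition of $X$ into parts of size at most $t$, some entries of $U$ can be set to zero so that the resulting matrix $\tilde U$ satisfies
$$\|\tilde U^\top U-I\|_F\le\sqrt\rho/4.\tag{6}$$
Moreover, for each unit vector $x$ supported in one part,
$$\|\tilde U^\top x\|_2\le\sqrt{D\lambda/\phi},\qquad\|\tilde U^\top x\|_1\le D\sqrt{t/\phi},\tag{7}$$
where $\lambda=C_2\big(\log\nu+(\phi/\nu)^\gamma t^{1/d}\big)$.

*Proof.* For a set $\mathcal K$ of lines, let $J(\mathcal K)$ be the set of points lying on at least $d$ of them. In a fundamental cube, each line is covered by $O(1)$ Euclidean lines. Any $d$ of our directions are linearly independent, by the Vandermonde determinant.

The Loomis–Whitney inequality [24] bounds $|Y|^{d-1}$, for a finite set $Y$, by the product of the sizes of its projections along $d$ independent directions. Applying it to each choice of directions gives $|J(\mathcal K)|\le C|\mathcal K|^{1/\gamma}$.

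Put each point in $X$ independently with probability $\phi/\nu$. There are at most $\rho^k$ sets of $k$ lines. Chernoff bounds therefore give an outcome with the stated line counts and
$$|X\cap J(\mathcal K)|\le C\Big(\frac\phi\nu|\mathcal K|^{1/\gamma}+|\mathcal K|\log\nu\Big)\quad\text{for all }\mathcal K.\tag{8}$$

Given a partition, call an incidence $(p,\ell)$ *heavy* if $\ell$ contains more than $\lambda$ points of the part of $p$. Obtain $\tilde U$ by deleting the heavy incidences. Both inequalities in (7) follow from Cauchy–Schwarz.

A part of size $t'\le t$ has at most $Dt'/\lambda$ heavy lines. By (8), if $C_2$ is large, at most $t'/200$ of its points lie on $d$ or more heavy lines. Every other point has fewer than $d\le D/200$ heavy incidences. So the total number of heavy incidences is at most $D|X|/100\le1.01\phi\rho/100$.

Let $b_\ell\le1.01\phi$ count the heavy incidences on $\ell$. The corresponding diagonal entry of $\tilde U^\top U-I$ has absolute value at most $0.01+b_\ell/\phi$. Since $\sum_\ell(b_\ell/\phi)^2\le1.01^2\rho/100$, the diagonal has Frobenius norm at most $0.12\sqrt\rho$. The squared Frobenius norm of the off-diagonal part is at most
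$$\phi^{-2}\sum_{\ell\ne\ell'}|\ell\cap\ell'\cap X|^2\le\frac{D^3|X|}{\phi^2}\le\frac{1.01D^2\rho}\phi\le\frac\rho{100}.$$
This proves (6). ∎

*Proof of the lower bound in (4).* By transposition, assume $W=h\le H$. Since $R_\varepsilon\ge1$, we may assume that $N$ and $R_*/\log^{d+3}N$ are large.

**Step 1: the operator.** Let $\nu$ be the largest power of two below $cn/\log n$. Apply Lemma B.4 twice, with
$$\phi_{\rm in}=\nu,\qquad\phi_{\rm out}=\min\{\nu,\ C_1\varepsilon^{-2}\log\nu\}.$$
This gives sets $X_{\rm in},X_{\rm out}$ and incidence matrices $V,U$, respectively. Put
$$t_{\rm in}=\lceil|X_{\rm in}|/H\rceil,\qquad t_{\rm out}=\lceil|X_{\rm out}|/W\rceil.$$
Let $\lambda_{\rm in},\lambda_{\rm out}$ be the corresponding thresholds, and set
$$s=\Big\lfloor\min\Big\{\frac{t_{\rm in}}{\lambda_{\rm in}},\ \frac{t_{\rm out}}{\lambda_{\rm out}},\ \frac{c\sqrt\rho}{\log\rho}\Big\}\Big\rfloor.$$

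On either side, $t/\lambda\ge c\min\{t/\log\nu,(t\nu/\phi)^\gamma\}$. We also have $t_{\rm in}\ge\nu^d/H$, $t_{\rm out}\ge c\phi_{\rm out}\nu^{d-1}/h$ and $h\le\sqrt N\le H$. Substituting gives
$$s\ge cR_*/\log^{d+1}N.\tag{9}$$

Take $O$ from Lemma B.3 and define
$$G_0=UOV^\top.$$
The Schur test gives $\|U\|^2,\|V\|^2\le2D$. Hence $\|G_0\|\le2D$ and $\|G_0\|_F\le2D\sqrt\rho$.

**Step 2: locality.** The machine of Section B.6 computes $G_0$ in $O(\nu\log\nu)$ steps, with $q$ depending only on $d$. Treat the first coordinate of $\mathbb Z_\nu^d$ as time.

To apply $V^\top$, let $D$ registers per site travel with velocities $(a,\dots,a^{d-1})$ and accumulate the inputs they meet. Each Walsh–Hadamard factor is a tensor product of one on-site $D\times D$ matrix and $d-1$ matrices acting along axes, so it takes $O(\nu)$ steps. A sign matrix takes one step. To apply $U$, let the registers travel again and read their scaled sum at each point of $X_{\rm out}$.

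By Lemma B.2, there is $G\in\mathcal G$ within distance $\varepsilon$ of the zero extension of $G_0$. This $G$ was chosen without reference to a chart.

**Step 3: a test matrix.** Take any chart and put $R=R_\varepsilon(G,\zeta)$. Let $M$ be the restriction of an optimal approximant to $X_{\rm out}\times X_{\rm in}$. For small $\varepsilon_0$,
$$\|G_0-M\|\le(2D+2)\varepsilon\le1/8.$$
Since $|X_{\rm out}|\le\phi_{\rm out}\rho$, it follows that
$$\|M\|_F\le\|G_0\|_F+C\varepsilon\sqrt{|X_{\rm out}|}\le C\sqrt{\rho\log\nu}.\tag{10}$$

The rows partition $X_{\rm in}$ and the columns partition $X_{\rm out}$. Refine these partitions into as few parts as possible of size at most $t_{\rm in}$ and $t_{\rm out}$. On either side, the number of nonempty parts is at most $3|X|/t\le3\phi\rho/t$. Each block $M_{ji}$ of the refined partitions still has rank at most $R$.

Take $\tilde U,\tilde V$ from Lemma B.4 and put $Z=\tilde UO\tilde V^\top$. Write $\tilde U^\top U=I+E_1$ and $\tilde V^\top V=I+E_2$. By (6),
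$$\langle Z,G_0\rangle=\operatorname{tr}\big(O^\top(I+E_1)O(I+E_2^\top)\big)\ge\Big(1-\frac14-\frac14-\frac1{16}\Big)\rho.$$
Also $\|Z\|_*\le\|\tilde U\|_F\|\tilde V\|_F\le1.01\rho$. Therefore
$$\langle Z,M\rangle\ge\frac{7\rho}{16}-\frac{1.01\rho}8\ge\frac\rho4.\tag{11}$$

**Step 4: its blocks are small.** Sort the entries of any vector $z$ by magnitude and group them into sets of $s$. This writes $z$ as a sum of $s$-sparse vectors whose Euclidean norms total at most $\|z\|_2+\|z\|_1/\sqrt s$.

Let $z=\tilde U^\top x$ or $\tilde V^\top x$, where $x$ is a unit vector supported in one part. By (7) and $\lambda\le t/s$, that total is at most $2D\sqrt{t/(\phi s)}$. Lemma B.3 now gives
$$\|Z_{ji}\|^2\le C\,\frac{s\log\rho}\rho\cdot\frac{t_{\rm in}}{\phi_{\rm in}s}\cdot\frac{t_{\rm out}}{\phi_{\rm out}s}.$$
Summing over the parts,
$$\sum_{i,j}\|Z_{ji}\|^2\le\frac{C\rho\log\rho}s.\tag{12}$$

Finally, $\|M_{ji}\|_*\le\sqrt R\,\|M_{ji}\|_F$. Combining (10)–(12) with Cauchy–Schwarz,
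$$\frac\rho4\le\sum_{i,j}\|Z_{ji}\|\,\|M_{ji}\|_*\le\sqrt R\,\Big(\sum_{i,j}\|Z_{ji}\|^2\Big)^{1/2}\|M\|_F\le C\rho\log N\sqrt{R/s}.$$
Thus $R\ge cs/\log^2N$ in every chart. With (9), this completes the proof of Theorem 3.8. ∎

### B.8 Proof of Proposition 3.9

(a) Let $\mathcal P$ keep the matrix entries between nodes that share a row or a column. It is the sum of two block-diagonal projections minus the diagonal projection. Each of these is a contraction in spectral norm. Hence
$$\|G-\mathcal PG\|\le4\|G-B^{\rm row}-B^{\rm col}\|.$$
For the unscaled five-point Laplacian, the standard estimates are $\|G\|\ge cn^2$ and $0\le G_{pq}\le C\log n$. Each row and column of $\mathcal PG$ has fewer than $2n$ nonzero entries, so $\|\mathcal PG\|\le Cn\log n=o(\|G\|)$.

(b) In these charts every cluster occupies a rectangle of aspect ratio at most two. By (2), each $F_Q$ from Section B.3 is a sum of $O(1)$ terms $UV^\top$ whose inner dimension is at most the width of the parent's rectangle.

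Inside that rectangle, a row pass writes the coordinates of $V^\top P_{S_i}f$ into successive columns. A column pass sums over $i$ and copies the sums to every row. A second row pass applies $P_{S_i}U$. Rectangles at the same level are disjoint and can be handled together. Each level therefore costs $O(1)$ products, and the diagonal costs one more. ∎
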